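# Hybrid gradient–crossover method for the global minimization of analytic functions of bounded crossover rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We combine a gradient method with a genetic algorithm based on one-point crossover, and prove a polynomial complexity bound for global minimization. The bound depends on the *crossover rank*, the number of product terms needed to couple the variables on the two sides of any crossing point. Let $f$ be real analytic, and suppose that some unknown ordering of its $n$ variables has crossover rank at most a fixed $d$. Given a box containing a global minimizer, and bounds on the range and curvature of $f$ there, the method finds with probability one a value within $\varepsilon$ of the global minimum. In exact arithmetic its cost is polynomial in $n$, $1/\varepsilon$, the side of the box and these bounds. The main step shows that $n+1$ gradients determine an ordering whose rank $D$ is bounded by a doubly exponential function of $d$ alone. The population grows like $\varepsilon^{-D/2}$. Under the Strong Exponential Time Hypothesis, no algorithm for rank $D$ that is polynomial in the input length has a running time with a smaller exponent in $1/\varepsilon$.

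**Keywords** Global minimization · Genetic algorithms · One-point crossover · Spectral gradient method · Tensor-train rank

**Mathematics Subject Classification** 90C26 · 90C59 · 90C60 · 65K05

## 1 Introduction

This paper concerns the global solution of

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is real analytic and is available only through its values and gradients.

La Cruz and Noguera [13] combined the Barzilai–Borwein method [4], the nonmonotone line search of [12], and a genetic algorithm (GA) with one-point crossover. Their analysis concerns stationary points. Their experiments suggest more: the hybrid often reaches the global minimum, and it can do so when random search in place of the GA fails. This raises two questions. On which functions can gradients and crossover find the global minimum at a cost polynomial in $n$? And how should the gradient guide the GA?

The test functions of [13] suggest an answer. For $S\subseteq[n]=\{1,\dots,n\}$, write $x=(p,s)$, where $p$ collects the variables in $S$ and $s$ the others. Let $d(S)$ be the least $d$ for which

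$$f(p,s)=a(p)+b(s)+\sum_{i=1}^{d}u_i(p)v_i(s). \tag{2}$$

The *crossover rank* of an ordering of the variables is the largest $d(S)$ over its initial segments $S$. We denote by $d_*$ the least crossover rank of any ordering.

Separable functions have rank zero. All twelve functions in the appendix of [13] have rank at most seven, and those of variable dimension have rank at most three for every $n$ (Appendix A). A function of bounded rank may have a dense Hessian and exponentially many local minima.

Our main result, Theorem 2.2, is a polynomial bound for approximating the global minimum on a box, for every fixed $d_*$. The method is told neither $d_*$, nor a good ordering, nor any term of (2). It finds an ordering from $n+1$ gradients, and then runs a GA for $n$ generations. The first step rests on Theorem 2.1: when $d_*$ is bounded, a low-rank block of the Hessian between $S$ and its complement forces $d(S)$ to be bounded, independently of $n$.

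Most rigorous results on the benefit of crossover concern particular discrete problems [11,22]. Evolutionary algorithms can also carry out dynamic programming when the states are supplied to them [8]. For continuous problems, a quadratic gain from crossover is studied in [10], and block-separable functions are treated in [9]. Linkage detection by finite differences [16] uses the zero pattern of the Hessian, which gives no information when the Hessian is dense.

The closest work is on tensor trains, whose rank differs from the crossover rank by at most two. In a known ordering, a tensor train can be recovered from its entries [17], and Proposition 2.1 is a form of that fact. The optimization methods built on this format [7,21] have, to our knowledge, no polynomial guarantee of reaching a prescribed accuracy. Finding an optimal ordering is NP-hard when the rank is part of the input, although generic instances can be solved efficiently [5]. We know of no earlier polynomial method, for fixed rank, that always finds an ordering whose rank is bounded independently of $n$.

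We borrow three further tools. Selection uses geometric kernels [2,3]; a similar pruning of convex hulls of matrix products appears in [19]. The rank of an off-diagonal block is used as a cut function as in [18]. The search for an ordering follows Tamaki [23] and Nagamochi [14].

Section 2 describes the method and proves the main results. Section 3 treats inexact function values, gives an exponential separation from a class of methods without crossover, and proves the conditional lower bound. Section 4 contains final remarks.

## 2 Hybrid gradient–crossover method

We describe the GA in Sect. 2.1 and the *Hybrid Gradient–Crossover* (HGC) method in Sect. 2.2. Both are analyzed in Sect. 2.3.

Throughout, $n\ge2$, $\Omega=[-R,R]^n$, and $\Delta>0$, $L\ge0$ are known numbers such that

$$\max_\Omega f-\min_\Omega f\le\Delta,\qquad \partial_j^2f\le L\ \text{ on }\Omega\quad(j\in[n]). \tag{3}$$

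In this section, evaluations and real arithmetic are exact. We often use the fact that the zero set of a nonzero analytic function is closed and has measure zero.

### 2.1 Genetic algorithm with test crosses

An individual is a point of $\Omega$, and its coordinates are its genes. The child of $x$ and $z$ at crossing point $j$ is

$$c_j(x,z)=(x_1,\dots,x_j,z_{j+1},\dots,z_n).$$

Let $z^0,z^1,\dots$ be independent uniform points of $\Omega$, called *testers*. Given an integer $D\ge0$, the *profile* of $x$ at $j$ is

$$\Phi_j(x)=\big(f(c_j(x,z^0)),\dots,f(c_j(x,z^D))\big)\in\mathbb R^{D+1}.$$

Selection retains individuals with extreme profiles. A subset $Q$ of a finite set $C\subset\mathbb R^{D+1}$ is a *$\delta$-kernel* if its width in every direction is at least $1-\delta$ times that of $C$. Every affine function $\ell$ then satisfies

$$\min_Q\ell\le\min_C\ell+\delta\big(\max_C\ell-\min_C\ell\big). \tag{4}$$

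We use the following result [3]. For fixed $D$ and $\alpha>0$, and $0<\delta\le1/2$, a $\delta$-kernel with $O(\delta^{-D/2})$ points can be computed in $O(|C|\log(1/\delta)+\delta^{-D/2-\alpha})$ operations. A degenerate set is treated in its affine hull.

**Algorithm 1 (Genetic algorithm)**

Start: Take testers $z^0,\dots,z^D$ and $0<\varepsilon\le\Delta$. Set

$$\delta=\frac{\varepsilon}{2n\Delta},\qquad m=2+\big\lfloor R\sqrt{nL/\varepsilon}\big\rfloor. \tag{5}$$

Let $G$ consist of $m$ equally spaced points of $[-R,R]$, including the endpoints. Let $P_0=\{z^0\}$.

1. For $j=1,\dots,n$:
   - (mutation) form $C_j$ by giving gene $j$ of each member of $P_{j-1}$ every value in $G$;
   - (crossover) obtain $\Phi_j(x)$ for all $x\in C_j$;
   - (selection) compute a $\delta$-kernel of these profiles, and put one individual for each kernel point in $P_j$.
2. Return the best member of $P_n$.

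### 2.2 The HGC algorithm

Algorithm 1 needs an ordering of small rank and a value of $D$. Two kinds of matrices supply them.

For $S\subseteq[n]$, write $z^a=(p_a,s_a)$ and set

$$E_S(p,s)=f(p,s)-f(p,s_0)-f(p_0,s)+f(p_0,s_0). \tag{6}$$

This is the total value of two parents minus that of their two children. Let $E_S^k$ be the matrix $(E_S(p_a,s_b))_{a,b=1}^k$.

Next, let $z^{(i)}$ be $z^0$ with gene $i$ replaced by $z^1_i$. The *secant matrix* $H$ and its cut function $\kappa$ are

$$H_{ij}=\partial_jf(z^{(i)})-\partial_jf(z^0),\qquad \kappa(S)=\operatorname{rank}H[S,S^c], \tag{7}$$

where $H[S,S^c]$ has rows in $S$ and columns outside $S$.

**Algorithm 2 (Hybrid Gradient–Crossover method)**

Start: Take $0<\varepsilon\le\Delta$, $\gamma\in(0,1)$ and $0<\lambda_{\min}\le\lambda_{\max}$. Set $\eta_k=2^{-k-1}\varepsilon$.

1. Compute $H$.
2. Find an ordering that minimizes the largest value of $\kappa$ on its initial segments.
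3. Find the least $D\ge0$ such that, for this ordering or for the given one, $E_S^{D+1}$ is singular for every initial segment $S$. Renumber the genes in that ordering.
4. Let $x^0$ be the output of Algorithm 1.
5. For $k=0,1,\dots$, with $g^k=\nabla f(x^k)$:
   - let $\lambda$ be the projection on $[\lambda_{\min},\lambda_{\max}]$ of the spectral step $\|x^k-x^{k-1}\|^2/(x^k-x^{k-1})^T(g^k-g^{k-1})$, using $\lambda_{\max}$ if $k=0$ or the denominator is not positive;
   - halve $\lambda$ until $f(x^k-\lambda g^k)\le f(x^k)+\eta_k-\gamma\lambda^2\|g^k\|^2$;
   - set $x^{k+1}=x^k-\lambda g^k$.

*Remark 1*

(i) Step 2 needs no evaluation of $f$. Proposition 2.4 shows how to carry it out.

(ii) Step 5 uses the line search of [12,13]. It refines the point found by the GA, while the global guarantee comes from Steps 1–4.

### 2.3 Convergence analysis

The *rank* of a function $F(p,s)$ is the dimension of the span of its sections $F(p,\cdot)$. Equivalently, it is the least number of terms in a representation $F=\sum u_i(p)v_i(s)$, or the largest order of a nonsingular matrix $(F(p_a,s_b))$. If $F$ is analytic, the factors can be chosen analytic.

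For every base point $z^0$, the function $E_S$ has rank $d(S)$. Indeed, (2) gives

$$E_S(p,s)=\sum_{i=1}^d\big(u_i(p)-u_i(p_0)\big)\big(v_i(s)-v_i(s_0)\big),$$

and conversely (6) turns any representation of $E_S$ into one of the form (2).

The first proposition shows that a few test crosses determine the outcome of every other cross.

**Proposition 2.1** *With probability one, the following hold for all $S\subseteq[n]$, $k\ge1$ and $D\ge0$.*

(i) *$\operatorname{rank}E_S^k=\min\{k,d(S)\}$.*

(ii) *If $D\ge d(S)$, then for every $s$ there is an affine function $\ell_s$ such that*

$$f(p,s)=\ell_s\big(f(p,s_0),\dots,f(p,s_D)\big)\quad\text{for all }p.$$

*Proof* Fix $z^0$ and let $e=\min\{k,d(S)\}$. Clearly $\operatorname{rank}E_S^k\le e$. If $e\ge1$, then $\det E_S^e$ is a nonzero analytic function of $z^1,\dots,z^e$, so it is almost surely nonzero. There are countably many pairs $(S,k)$, and (i) follows.

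If $D\ge d(S)$, then by (i) the sections $E_S(\cdot,s_b)$, $1\le b\le D$, span all sections $E_S(\cdot,s)$. Writing $E_S(\cdot,s)=\sum_b\theta_bE_S(\cdot,s_b)$, we obtain

$$f(p,s)=f(p,s_0)+\sum_{b=1}^D\theta_b\big(f(p,s_b)-f(p,s_0)\big)+\theta,$$

where $\theta$ and the $\theta_b$ do not depend on $p$. □

**Proposition 2.2** *Assume (3), and suppose that the ordering in use has crossover rank at most $D$. With probability one, Algorithm 1 returns a point $x$ with $f(x)\le\min_\Omega f+\varepsilon$. Its populations have size $O((n\Delta/\varepsilon)^{D/2})$. It can be run with at most $nm(D+1)(D+2)$ function evaluations and*

$$O\big(n^2m\,(n\Delta/\varepsilon)^{D/2+\alpha}\big) \tag{8}$$

*operations, for any fixed $\alpha>0$. The constants depend only on $D$ and $\alpha$.*

*Proof* Let $h=2R/(m-1)$. If $\varphi''\le L$ on an interval of length $h$, then $\varphi$ lies at most $Lh^2/8$ below its chord. Hence the coordinates of a minimizer over $\Omega$ can be rounded to $G$ one at a time, each at a cost of at most $Lh^2/8$. By (5), this gives $\bar x\in G^n$ with

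$$f(\bar x)\le\min_\Omega f+\varepsilon/2.$$

Put $F_j=\min_{x\in P_j}f(c_j(x,\bar x))$. Then $F_0=f(\bar x)$, and $F_n$ is the value returned.

Mutation can set gene $j$ equal to $\bar x_j$, so the minimum of $f(c_j(x,\bar x))$ over $C_j$ is at most $F_{j-1}$. By Proposition 2.1(ii), $f(c_j(x,\bar x))$ is an affine function of $\Phi_j(x)$. Its values on $C_j$ differ by at most $\Delta$. Thus (4) gives

$$F_j\le F_{j-1}+\delta\Delta. \tag{9}$$

Summing over $j$ yields $F_n\le f(\bar x)+\varepsilon/2$.

To count evaluations, fix $t\in G$ and $0\le b\le D$. By Proposition 2.1(ii), the number

$$f(x_1,\dots,x_{j-1},t,z^b_{j+1},\dots,z^b_n)$$

is an affine function of $\Phi_{j-1}(x)$. It suffices to evaluate it on at most $D+2$ members of $P_{j-1}$ whose profiles affinely span the others. For $j=1$ there is only one member. The remaining values are affine combinations of those computed.

Finally, $|C_j|=O(m\delta^{-D/2})$, and writing an individual takes $n$ operations. The kernel bounds give the population size and (8). □

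We now turn to the ordering. The secant matrix lies between the Hessian and the quantity $d(S)$ that we need to control.

**Proposition 2.3** *The function $\kappa$ is submodular, $\kappa(\emptyset)=\kappa([n])=0$, and $\kappa(S)\le d(S)$. With probability one,*

$$\operatorname{rank}\nabla^2f(x)[S,S^c]\le\kappa(S)\quad\text{for all }x\in\mathbb R^n\text{ and }S\subseteq[n].$$

*Proof* Let $U_i$ be the span of row $i$ of $H$ and the $i$th unit row vector. Then

$$\kappa(S)=\dim\sum_{i\in S}U_i-|S|.$$

The dimension of a sum of subspaces is submodular in the index set, so $\kappa(A\cup B)+\kappa(A\cap B)\le\kappa(A)+\kappa(B)$.

Suppose $d(S)$ is finite, and write $E_S=\sum_{a=1}^{d(S)}u_av_a$ with analytic factors. For $i\in S$ and $j\notin S$, differentiating (6) gives

$$H_{ij}=\sum_a u_a(z^{(i)}_S)\,\partial_jv_a(s_0).$$

Hence $\kappa(S)\le d(S)$.

Suppose that a minor of $\nabla^2f(x)$ is nonzero at some $x$. If $z^0=x$ and $z^1=x+t(1,\dots,1)$, then $H/t\to\nabla^2f(x)$ as $t\to0$. The same minor of $H$ is therefore a nonzero analytic function of $(z^0,z^1)$, and is almost surely nonzero. There are finitely many minors. □

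The next result is in essence that of [14,23]. We prove it in the form needed here.

**Proposition 2.4** *Given $H$ and an integer $k\ge0$, one can find an ordering with $\kappa\le k$ on all initial segments, or decide that none exists, in $n^{O(k+1)}$ operations.*

*Proof* Write $A\to B$ if $B$ can be reached from $A$ by adding one element at a time, with $\kappa\le k$ throughout. Call $A$ *viable* if $A\to[n]$.

Suppose $A\to C$, and let $B$ minimize $\kappa$ among the sets between $A$ and $C$. We claim that $A\to B$, and that $B$ is viable if $A$ is. For a chain $(A_i)$ from $A$ to $C$,

$$\kappa(A_i\cap B)\le\kappa(A_i)+\kappa(B)-\kappa(A_i\cup B)\le k,$$

which proves the first assertion. For a chain $(A_i)$ from $A$ to $[n]$,

$$\kappa(A_i\cup B)\le\kappa(A_i)+\kappa(B)-\kappa(A_i\cap B)\le k,$$

which proves the second. Such a set $B$ can be found in polynomial time by submodular minimization [20].

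For $A\ne[n]$ with $\kappa(A)\le k$, define a procedure Advance$(A)$ as follows. Try each $v\notin A$ with $\kappa(A\cup\{v\})\le k$, starting from $C=A\cup\{v\}$. While $\kappa(C)>\kappa(A)$, replace $C$ by Advance$(C)$, and abandon $v$ if that call fails. Once $\kappa(C)\le\kappa(A)$, return a minimizer $B$ as above, choosing $B=C$ when possible. If no $v$ succeeds, fail.

A successful call returns $B\supsetneq A$ together with a chain from $A$ to $B$, and it preserves viability. Each call therefore makes at most $n^2$ direct recursive calls. Since $\kappa$ increases strictly with the depth, there are at most $k+1$ levels.

The procedure succeeds on every viable $A\ne[n]$, by downward induction on $\kappa(A)$. Indeed, some $A\cup\{v\}$ is viable. For this $v$, all recursive calls succeed and return viable sets, and the loop ends at the latest when $C=[n]$.

Starting from $\emptyset$, at most $n$ successive calls thus produce the ordering, unless $\emptyset$ is not viable. □

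It remains to pass from a small Hessian block to a small $d(S)$. This is impossible for general analytic functions. For example, $\exp((\sum_jx_j)^2)$ has a Hessian of rank one, while $d(S)=\infty$ for every nonempty proper $S$. The next theorem shows that the existence of one good ordering suffices, however $S$ is interleaved with it.

**Theorem 2.1** *Let $f$ be real analytic with $d_*\le d$, and put $r=d+2$. If $S\subseteq[n]$ satisfies $\operatorname{rank}\nabla^2f(x)[S,S^c]\le k$ for all $x$, then*

$$d(S)\le r^{3K},\qquad K=\big(3r^2(k+r)+4\big)^r.$$

*In particular, if $k\le d$, then $d(S)\le\psi(d):=r^{3(6r^3)^r}$.*

*Proof* Assume $f\not\equiv0$, number the variables in an ordering of rank at most $d$, and put $T=S^c$.

*Step 1: a matrix product.* Let $V_j$ be the span of the functions obtained from $f$ by fixing its first $j$ variables. By (2), $r_j=\dim V_j\le r$. Arrange a basis of $V_j$ in a column $\phi_j$, with $\phi_0=f$ and $\phi_n=1$. Fixing $x_j$ maps $V_{j-1}$ into $V_j$, so $\phi_{j-1}=M_j(x_j)\phi_j$ for an $r_{j-1}\times r_j$ matrix $M_j$. Evaluating at $r_j$ points where the values of $\phi_j$ are independent shows that $M_j$ is analytic. Thus

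$$f(x)=M_1(x_1)\cdots M_n(x_n).$$

For an interval $J\subseteq[n]$, let $W_J$ be the ordered product of the $M_j$ with $j\in J$. By construction,

$$\text{the values of the row }W_{[1,j]}\text{ span }\mathbb R^{r_j},\ \text{ and so do those of the column }W_{[j+1,n]}. \tag{10}$$

Let $\pi(J)$ be the largest rank attained by the matrix $W_J$. Then $1\le\pi(J)\le r$, and $\pi(I)\ge\pi(J)$ for every nonempty subinterval $I\subseteq J$.

Call an interval $I$ *split* if some space of functions of $x_{I\cap S}$, of dimension at most $r^3$, contains every entry of $W_I$ for every fixed value of $x_{I\cap T}$. Singletons are split. If $[n]$ is partitioned into at most $K$ split intervals, then all sections $f(\cdot,x_T)$ lie in the tensor product of their spaces. In that case $d(S)\le r^{3K}$, so it suffices to construct such a partition.

Let $K_q$ be the least integer such that every interval with $\pi\ge q$ has a partition into at most $K_q$ split intervals. Set $K_{r+1}=0$ and $e=r^2(k+r)$. We shall prove

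$$K_q+1\le(3e+4)(K_{q+1}+1),\qquad 1\le q\le r. \tag{11}$$

This gives $K_1\le K$.

*Step 2: blocks and defects.* Fix $J$ with $\pi(J)=q$. Repeatedly remove from $J$ its shortest initial interval with $\pi=q$, for as long as one exists. Call the removed intervals *blocks*. The remainder is empty or has $\pi>q$. The same is true of each block with its last index deleted. Hence each block can be partitioned into at most $K_{q+1}+1$ split intervals, and the remainder into at most $K_{q+1}$.

By (10), there are $q$ assignments $\xi^a$ of the variables before $J$, and $q$ assignments $\zeta^b$ of those after $J$, for which the matrix

$$\Gamma(x_J)=\big(f(\xi^a,x_J,\zeta^b)\big)_{a,b=1}^q$$

is invertible somewhere. It is then invertible on an open dense set $\mathcal U$. Note that $\Gamma$ is $W_J$ multiplied on both sides by constant matrices.

For $i\in J\cap S$ and $j\in J\cap T$, define on $\mathcal U$

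$$Z_{ij}=\partial_i\partial_j\Gamma-(\partial_i\Gamma)\Gamma^{-1}(\partial_j\Gamma).$$

Call $(i,j)$ a *defect* if $Z_{ij}\not\equiv0$. We claim that

$$Z_{ij}\equiv0\quad\text{if }i<j\text{ and a whole block lies strictly between them}. \tag{12}$$

Fix the variables of that block. Its matrix has rank at most $q$, so it factors through $\mathbb R^q$. Therefore $\Gamma=PQ$, where $P$ and $Q$ are $q\times q$ matrices depending only on the variables before and after the block, respectively. On $\mathcal U$ both are invertible, and both terms of $Z_{ij}$ equal $(\partial_iP)(\partial_jQ)$. This proves (12).

*Step 3: there are few separated defects.* Suppose that $(i_1,j_1),\dots,(i_t,j_t)$ are defects lying in successive disjoint intervals, with a whole block between any two of these intervals. We show that $t\le e$.

For fixed $a,b$, consider the scalar matrix $((Z_{ij})_{ab})_{i\in J\cap S,\,j\in J\cap T}$. It is a submatrix of $\nabla^2f(\xi^a,x_J,\zeta^b)[S,T]$ minus the matrix with entries

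$$\sum_{c=1}^q\big((\partial_i\Gamma)\Gamma^{-1}\big)_{ac}\,(\partial_j\Gamma)_{cb}.$$

Its rank is therefore at most $k+q$.

If $t>q^2(k+q)$, then for some $a,b$, more than $k+q$ of the functions $(Z_{i_lj_l})_{ab}$ are not identically zero. They become analytic on the whole space after multiplication by $\det\Gamma$, so they are simultaneously nonzero at some point of $\mathcal U$. By (12), the corresponding square submatrix is triangular with nonzero diagonal at that point. Its rank exceeds $k+q$, a contradiction. Hence $t\le q^2(k+q)\le e$.

Now scan the blocks from left to right. As soon as the union of the blocks scanned contains both indices of a defect, mark the last block scanned and the next one, if any. Begin a new scan after them. By the bound just proved, at most $e$ scans find a defect. Also mark the first and last blocks of $J$.

At most $2e+2$ blocks are marked. The unmarked blocks form at most $e+1$ intervals. Each of these contains no defect and has a block immediately on each side.

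*Step 4: each such interval $I$ is split.* Take a point of $\mathcal U$ and freeze its variables outside $I$. Write the remaining variables as $p=x_{I\cap S}$ and $s=x_{I\cap T}$, with values $\bar p,\bar s$ at the chosen point. In a small box around it,

$$\partial_j\big((\partial_i\Gamma)\Gamma^{-1}\big)=Z_{ij}\Gamma^{-1}=0\qquad(i\in I\cap S,\ j\in I\cap T).$$

Thus $(\partial_i\Gamma)\Gamma^{-1}$ does not depend on $s$. It follows that $\partial_i[\Gamma(p,\bar s)^{-1}\Gamma(p,s)]=0$ for all $i\in I\cap S$, and so

$$\Gamma(p,s)=\Gamma(p,\bar s)\,\Gamma(\bar p,\bar s)^{-1}\,\Gamma(\bar p,s).$$

By analyticity this identity holds for all $p,s$. Each entry of $\Gamma$ therefore has rank at most $q$ as a function of $(p,s)$. We have shown this for a dense set of frozen values. It extends to all frozen values by continuity, because it asserts the vanishing of minors.

Write $\Gamma=XW_IY$, where $X$ and $Y$ depend on the variables of $J$ before and after $I$, respectively. Let $B$ be the block just before $I$, so that $X=X'W_B$ for some matrix $X'$. On $\mathcal U$ we have $\operatorname{rank}X=q\ge\operatorname{rank}W_B$. Hence $X$ and $W_B$ have the same row space there.

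By density, the span of the rows of all values of $X$ contains the rows of all values of $W_B$. By (10), it is the whole space. In the same way, the columns of all values of $Y$ span the whole space.

Choose a basis among these rows and a basis among these columns. Since $X$ and $Y$ depend on disjoint variables, each entry of $W_I$ in these bases is an entry of $\Gamma$ for some frozen values. There are at most $r^2$ entries, each of rank at most $q\le r$. Their sections span a space of dimension at most $r^3$, so $I$ is split.

*Step 5: counting.* The marked blocks, the remainder and the unmarked intervals give a partition of $J$ into at most

$$(2e+2)(K_{q+1}+1)+K_{q+1}+(e+1)$$

split intervals. This implies (11). Finally, $k\le r-2$ gives $3e+4\le6r^3$. □

We can now state the main result. Write $f_*$ for the global minimum of $f$.

**Theorem 2.2** *Let $f$ be real analytic with $d_*<\infty$. Assume (3), and assume that $\Omega$ contains a global minimizer. With probability one, Algorithm 2 has the following properties.*

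(i) *The integer $D$ is at most $\psi(d_*)$, and at most the crossover rank of the given ordering.*

(ii) *The point $x^0$ satisfies $f(x^0)\le f_*+\varepsilon$. It is obtained with $n+1$ gradient evaluations, at most*

$$n(D+2)^2\big(4+R\sqrt{nL/\varepsilon}\big)$$

*function evaluations, and $n^{O(d_*+1)}$ operations in addition to (8). For fixed $d_*$, the cost is polynomial in $n$, $\Delta/\varepsilon$ and $R^2L/\varepsilon$.*

(iii) *If $\Omega_0=\{x:f(x)\le f_*+2\varepsilon\}$ is compact, then $x^k\in\Omega_0$ for all $k$, and $\nabla f(x^k)\to0$. If also $\|\nabla f\|^2\ge\mu(f-f_*)$ on $\Omega_0$ for some $\mu>0$, then $f(x^k)\to f_*$ R-linearly.*

*Proof* By Proposition 2.3, some ordering has $\kappa\le d_*$ on its initial segments. Applying Proposition 2.4 with $k=0,1,\dots$ therefore completes Step 2 in $n^{O(d_*+1)}$ operations.

For each initial segment $S$ of the ordering found, Proposition 2.3 bounds the rank of $\nabla^2f(x)[S,S^c]$ by $d_*$ at every $x$. Theorem 2.1 then gives $d(S)\le\psi(d_*)$. By Proposition 2.1(i), Step 3 returns the smaller of the crossover ranks of the two orderings. This proves (i).

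Step 3 uses at most $2n(D+2)^2$ function values. Proposition 2.1 holds for all sets $S$ at once, so Proposition 2.2 applies even though the ordering depends on the testers. This proves (ii).

Part (iii) is the usual line-search argument [12,13]. Since $\sum_k\eta_k=\varepsilon$, the iterates stay in $\Omega_0$. They and all trial points lie in a ball on which $\nabla f$ has some Lipschitz constant $L_0$. The test accepts every $\lambda\le1/(\gamma+L_0/2)$, so the accepted steps are bounded below by some $\lambda_0>0$. Thus

$$f(x^{k+1})-f_*\le f(x^k)-f_*+\eta_k-\gamma\lambda_0^2\|g^k\|^2.$$

Summation gives $g^k\to0$. Under the last hypothesis, the right side is at most $(1-\gamma\lambda_0^2\mu)(f(x^k)-f_*)+\eta_k$, and $\eta_k$ decays geometrically. □

*Remark 2* The cost depends on the rank $D$ actually found, for which $\psi(d_*)$ is only a worst-case bound. If the given ordering is optimal, then $D=d_*$. The same holds for any given ordering when $f$ is a separable function plus a quadratic form $\frac12x^TQx$. In that case $H_{ij}=(z_i^1-z_i^0)Q_{ij}$ for $i\ne j$, so $\kappa(S)=d(S)$ almost surely.

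## 3 Further complexity results

### 3.1 Implementation with inexact values

Once an ordering and $D$ are known, the GA tolerates evaluation errors if the interactions are polynomial. We use the inequality of Brudnyi and Ganzburg [6] in the following form. If $Q\ne0$ is a polynomial of degree at most $k\ge1$, and $z$ is uniform in a convex body in $\mathbb R^N$, then

$$\Pr\big(|Q(z)|\le t\max|Q|\big)\le4Nt^{1/k}, \tag{13}$$

where the maximum is taken over the body.

**Proposition 3.1** *Assume (3). Let $f$ be a separable analytic function plus a polynomial of degree at most $q\ge1$, and let the given ordering have crossover rank at most $D\ge1$. Suppose that Algorithm 1 evaluates every profile entry directly, with error at most $\nu$. For $0<\beta<1$, with probability at least $1-\beta$ its output satisfies*

$$f(x)\le\min_\Omega f+\varepsilon+5n\Lambda\nu,\qquad \Lambda=(D+1)\big(4n^2(D+1)/\beta\big)^{qD}.$$

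*Proof* Fix an initial segment with $d(S)=d$. Using (6) with a fixed base point, choose (2) so that $1,v_1,\dots,v_d$ are independent polynomials of degree at most $q$. Let $Q(s_0,\dots,s_d)$ be the determinant with columns $(1,v(s_b))$. It is a nonzero polynomial of degree at most $qD$ in at most $n(D+1)$ variables.

For any $s$ in the box, Cramer's rule gives

$$(1,v(s))=\sum_{b=0}^d\theta_b\,(1,v(s_b)),\qquad |\theta_b|\le\frac{\max|Q|}{|Q(s_0,\dots,s_d)|}.$$

Then $f(p,s)-\sum_b\theta_bf(p,s_b)$ does not depend on $p$. By (13) and a union bound, with probability at least $1-\beta$ we have $\sum_b|\theta_b|\le\Lambda$ for all initial segments and all such $s$.

The affine function used in (9) is then perturbed by at most $\Lambda\nu$. The loss in one generation is at most

$$\delta(\Delta+2\Lambda\nu)+2\Lambda\nu\le\delta\Delta+3\Lambda\nu.$$

Choosing the output adds at most $2\nu$. □

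For fixed $q$ and $D$, function values with $O(\log(n/(\beta\varepsilon)))$ correct digits after the point are therefore enough.

### 3.2 Methods without crossover

La Cruz and Noguera compare their hybrid with a version that replaces the GA by random search in a box. We prove a separation of this kind on

$$f(x)=\frac{\|x\|^2}{n}+64\,t^2(1-t)^2-2t^2,\qquad t=\frac1n\sum_{j=1}^nx_j. \tag{14}$$

Here $f(1,\dots,1)=-1$, while for large $n$ a uniform point of $[-1,1]^n$ typically has value near $1/3$.

A *mutation method* generates each point in one of three ways:

(a) it samples $[-1,1]^n$ uniformly;

(b) it adds a random vector to an earlier point of value at most $1$, where the conditional law of the vector is invariant under every change of coordinate signs;

(c) it takes a gradient step from an earlier point, with $f\le1$ along the whole step.

The parents, the laws and the step lengths may depend arbitrarily on the past. The class includes random search in centered boxes, Gaussian mutation with diagonal covariance, populations, restarts and bounded uphill moves. It excludes long gradient steps that jump across a barrier.

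**Theorem 3.1** *On (14), a mutation method finds a negative value among its first $N$ points with probability at most $Ne^{-n/80}$. For fixed $\varepsilon$ and $R=2$, Algorithm 2 finds a value at most $f_*+\varepsilon$ with $O(n)$ evaluations, with probability one.*

*Proof* Since $\|x\|^2/n\ge t^2$, we have $f\ge t^2(64(1-t)^2-1)$. This exceeds $1$ for $t\in[1/4,3/4]$ and for $t\ge5/4$. Hence $\{f\le1\}=A\cup B$, where $t<1/4$ on $A$ and $3/4<t<5/4$ on $B$.

On $A$ we have $f\ge\|x\|^2/n\ge0$, so $\|x\|^2\le n$. On $B$ we have $\|x\|^2\le(1+2t^2)n\le33n/8$.

A step of type (c) cannot pass from $A$ to $B$. A mutation $v$ that does so satisfies $\sum_jv_j\ge n/2$ and $\|v\|^2\le10n$. Given the numbers $|v_j|$, the signs are independent and uniform. Hoeffding's inequality bounds the probability of this event by

$$\exp\Big(-\frac{(n/2)^2}{20n}\Big)=e^{-n/80}.$$

A sample of type (a) is a mutation of $0\in A$ and obeys the same bound. All negative values occur in $B$, so a union bound proves the first assertion.

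The global minimizers are multiples of $(1,\dots,1)$ lying in $B$, and hence in $[-2,2]^n$. Expanding the quartic in $t$ shows that $d(S)\le3$ for all $S$. Also, (3) holds with $\Delta=O(1)$ and $L=O(1/n)$. Theorem 2.2(ii) completes the proof. □

### 3.3 Optimality of the exponent

The Strong Exponential Time Hypothesis (SETH) states that for every $c>0$ there is a $k$ such that $k$-SAT in $N$ variables cannot be solved in time $O(2^{(1-c)N})$. We assume it for randomized algorithms. Abboud et al. [1] proved the following consequence. For every $c>0$ there is a $c'>0$ such that Subset Sum, with $n$ positive integers and target $\tau$, cannot be solved in time $O(\tau^{1-c}2^{c'n})$.

**Theorem 3.2** *Fix $d\ge1$ and $0<\beta<d/2$. Consider quadratic polynomials with integer coefficients that are affine in each variable and satisfy $d(S)\le d$ for all $S$. Under SETH, no algorithm, given the coefficients and $\theta\in(0,1)$, approximates the minimum over $[0,1]^n$ within $\theta(\max f-\min f)$ in time $\theta^{-(d/2-\beta)}$ times a polynomial in the input length.*

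*Proof* Take a Subset Sum instance and discard the items larger than $\tau$. Let $B=\lfloor\tau^{1/d}\rfloor+1$, and let $a_j\in\{0,\dots,B-1\}^d$ be the vector of digits of item $j$ in base $B$.

Call $b\in\{0,\dots,nB-1\}^d$ a *candidate* if $\sum_{i=0}^{d-1}b_iB^i=\tau$. Each $b_i$ is determined modulo $B$ by the preceding components. Thus there are at most $n^d$ candidates, and they can be listed in polynomial time. The instance is solvable exactly when $\sum_jx_ja_j=b$ for some candidate $b$ and some $x\in\{0,1\}^n$.

For each candidate, put

$$f_b(x)=\Big\|\sum_jx_ja_j-b\Big\|^2+\sum_j\|a_j\|^2x_j(1-x_j).$$

This polynomial is affine in each variable, so its extrema on $[0,1]^n$ are attained at vertices. Its minimum is $0$ if $b$ is attained, and at least $1$ otherwise. Its maximum is at most $dn^2B^2$. The variables in $S$ and $S^c$ interact only through an inner product in $\mathbb R^d$, so $d(S)\le d$.

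The accuracy $\theta=1/(3dn^2B^2)$ distinguishes the two cases. Run the supposed algorithm on all candidates, with repetition if it is randomized. This solves Subset Sum in time

$$\operatorname{poly}(n,\log\tau)\,B^{d-2\beta}\le\operatorname{poly}(n)\,\tau^{1-\beta/d},$$

which contradicts the result of [1]. □

For these polynomials we may take $L=0$, so $m=2$. With $\varepsilon=\theta\Delta$, the operation count (8) is $\operatorname{poly}(n)\,\theta^{-d/2-\alpha}$, which matches the lower bound in the exponent. For $L>0$, the factor $m$ raises the exponent in (8) by $1/2$.

## 4 Final remarks

For analytic functions with an ordering of bounded crossover rank, we have shown that gradients and one-point crossover approximate the global minimum on a box at polynomial cost. Gradient differences find the ordering, test crosses decide which individuals survive, and spectral steps refine the result.

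Analyticity cannot be weakened to $C^\infty$ smoothness; compare [15]. Let $0\le\varphi\le1$ be a smooth bump supported in $(-1/2,1/2)$ with $\varphi(0)=1$. The $2^n$ functions $-\prod_j\varphi(x_j-a_j)$, with $a\in\{\pm1/2\}^n$, have crossover rank one and disjoint supports. They satisfy (3) on $[-1,1]^n$ with constants independent of $n$. An evaluation that returns zero excludes at most one of them, so exponentially many evaluations are needed.

Several questions remain. The bound $\psi$ is very large, and we do not know its true order. The ordering step uses exact ranks, and its stability under noise has not been analyzed. Our results allow an unknown permutation of the variables but not an unknown rotation. They make no claim about the molecular conformation energy of [13], for which we have no rank bound independent of the number of atoms. We have not tested the method numerically.

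## A Crossover ranks of the test functions

The numbering is that of [13, Appendix A]. The bounds refer to the ordering in which the functions are written there.

| Function | Coupling across a crossing point | Rank at most |
|---|---|---|
| 1. Branin | $x_2$ times a quadratic in $x_1$ | 1 |
| 2. Easom | one product | 1 |
| 3. Goldstein–Price | $x_1^i$ times a polynomial in $x_2$, $1\le i\le7$ | 7 |
| 4. Rastrigin | none | 0 |
| 5. Hump | $x_1x_2$ | 1 |
| 6. Shubert | one product | 1 |
| 7. Hartmann | four products | 4 |
| 8. Griewank | one product | 1 |
| 9. Zakharov | first three powers of a partial weighted sum | 3 |
| 10. Dixon | $x_j^2x_{j+1}$ | 1 |
| 11. Function 11 | two products from $\cos(2x_j^2+2x_{j+1}^2)$ | 2 |
| 12. Strictly convex | none | 0 |

The bounds for Functions 8–12 hold in every dimension. For fixed $R$, their constants $\Delta$ and $L$ grow polynomially with $n$. Theorem 2.2 therefore gives a cost polynomial in $n$ and $1/\varepsilon$ for each of them, with $D\le3$.
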